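# ON THE PERSISTENT WORST CASE ERROR OF THE TWO SAMPLE PIVOT

Claude

*Autonomous unpublished manuscript*

Consider two iid sequences with finite positive variances and arbitrary dependence between them, observed at sample sizes whose ratio has a finite positive limit. The Makarov–Rüschendorf bound gives the largest error probability that the usual confidence interval for the difference of the means can approach along a subsequence of sample sizes. We determine when this error can persist along the entire sequence. It can if and only if the two sample means have asymptotically equal variances and the critical value is at least $\sqrt2$. In particular, any two such populations admit a design and a joint distribution under which the pivot converges in distribution and the coverage of the nominal 95% interval converges to about 66.8%, the lowest value possible. We also find the order of the persistent worst case error for very unbalanced designs and, up to a logarithm, the order of the corresponding coverage for very short intervals in variance balanced designs.

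**1. Introduction.** This note asks how badly, and how persistently, dependence between two samples can invalidate the large sample comparison of their means. For $i=1,2$, fix a population with mean $\mu_i$ and variance $\sigma_i^2\in(0,\infty)$, and suppose only that

$$\{X_{i,j}:j\ge1\}\text{ is an iid sequence from population } i,\qquad i=1,2. \tag{1}$$

Any joint distribution of the two sequences satisfying (1) will be called a *coupling*. With $\bar X_i$ and $S_i^2$ the mean and variance of the first $n_i$ observations, the two sample pivot is

$$W_{n_1,n_2}=\frac{(\bar X_1-\mu_1)-(\bar X_2-\mu_2)}{\sqrt{S_1^2/n_1+S_2^2/n_2}},$$

defined arbitrarily when the denominator vanishes. The interval with critical value $z>0$ misses $\mu_1-\mu_2$ when $|W_{n_1,n_2}|>z$. Its nominal error probability is $2\bar\Phi(z)$, where $\Phi$ and $\varphi$ are the standard Normal distribution function and density, and $\bar\Phi=1-\Phi$.

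Majumdar and Majumdar (2017a, Propositions 1 and 2) show that both iterated limits of the distribution of the pivot are standard Normal under every coupling, while the double limit need not be. Their counterexample consists of iid correlated Normal pairs. Majumdar and Majumdar (2017b, Theorem 1) characterize standard Normality of the double limit when the pairs $(X_{1,j},X_{2,j})$ are independent. Examples with jointly Normal limits give the pivot a limiting variance of at most 2, and hence an error of at most $2\bar\Phi(z/\sqrt2)$. For a general coupling, $|W_{n_1,n_2}|$ is at most $\sqrt2$ times the larger absolute one sample pivot, which gives twice that bound:

$$\limsup_{n_1,n_2\to\infty}P(|W_{n_1,n_2}|>z)\le4\bar\Phi(z/\sqrt2). \tag{2}$$

To examine how much of this error can occur, fix a *design* $n_1=n$, $n_2=m(n)$, with $n/m(n)\to\kappa\in(0,\infty)$. Write $W_n=W_{n,m(n)}$ and

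$$a_1=\frac{\sigma_1}{\sqrt{\sigma_1^2+\kappa\sigma_2^2}},\qquad a_2=\sqrt{1-a_1^2}.$$

Call the design *variance balanced* if $a_1=a_2$, that is, $\kappa=\sigma_1^2/\sigma_2^2$. Taking suprema over all couplings, define the *sporadic* and *persistent* worst case errors

$$\alpha_s(z)=\sup\,\limsup_{n\to\infty}P(|W_n|>z),\qquad \alpha_p(z)=\sup\,\liminf_{n\to\infty}P(|W_n|>z).$$

The first quantity is essentially classical. Means at widely separated sample sizes are nearly independent, so the problem reduces to maximizing a tail probability of a sum with given marginals. That problem was solved by Makarov (1981) and Rüschendorf (1982). For the second quantity, one pair of random walks has to be unfavorable at every large sample size.

The closest result we know is that of Deschatre (2016). He couples two Brownian motions by reflection so that the one sided bound for $P(B_1(t)-B_2(t)\ge\eta)$, with $\eta$ constant, is attained at all times. A constant boundary corresponds to a given critical value at only one time. A confidence interval requires the two boundaries $\pm z\sqrt{2t}$ at once, and their interaction produces a threshold.

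Proposition 1 records the value of $\alpha_s$. Proposition 2, the main result, shows that $\alpha_p(z)=\alpha_s(z)$ exactly when the design is variance balanced and $z\ge\sqrt2$. In that case it constructs a coupling attaining (2) as a limit along the design. Propositions 3 and 4 measure the gap in two regimes where equality fails.

We use the time change of Doob (1942) to obtain an optimization over stationary couplings, a type of problem studied by Gray, Neuhoff, and Shields (1975) and Rüschendorf and Sei (2012). The idea of flipping excursions at random is borrowed from cluster algorithms; see Cohen-Alloro and Peled (2020). Here a plain flip can cross the opposite boundary, and the main step, Lemma 2, shrinks the flipped excursion while preserving the distribution of the process. Section 2 contains the statements and proofs. Appendices A.1 and A.2 collect the facts about diffusions that we need.

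**2. Results and Proofs.** Throughout, the populations and the design are as in Section 1, and $z>0$. Let

$$M(z)=\inf\{\bar\Phi(s_1)+\bar\Phi(s_2):a_1s_1+a_2s_2=z\}. \tag{3}$$

For $c>0$, the function $\bar\Phi(c+x)+\bar\Phi(c-x)$ increases with $|x|$. Hence $M(z)=2\bar\Phi(z/\sqrt2)$ in a variance balanced design.

**Proposition 1** $\alpha_s(z)=\min(1,2M(z))$.

**Proposition 2** If the design is variance balanced and $z\ge\sqrt2$, there is a coupling under which $W_n$ converges in distribution and

$$\lim_{n\to\infty}P(|W_n|>z)=4\bar\Phi(z/\sqrt2)=\alpha_p(z)=\alpha_s(z). \tag{4}$$

In every other case, $\alpha_p(z)<\alpha_s(z)$.

**Remark 1** The threshold corresponds to a nominal confidence level of about 84.3%. At $z=1.96$ the limit in (4) is about $0.332$, against $0.166$ for the worst jointly Normal example. By (2), no design or coupling does worse. Moreover, in a variance balanced design, a guarantee of 95% coverage under (1) requires $z\ge\sqrt2\,\bar\Phi^{-1}(0.0125)\approx3.17$. By (4), this remains true even if the coverage need only be approached along a subsequence chosen with knowledge of the coupling. //

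**Proposition 3** Fix $z>0$. There is an absolute constant $C$ such that, as $\epsilon=\min(a_1,a_2)\to0$,

$$\alpha_s(z)-2\bar\Phi(z)\sim2\varphi(z)\,\epsilon\sqrt{2\ln(1/\epsilon)},$$

whereas

$$(2z\varphi(z)+o(1))\,\epsilon\le\alpha_p(z)-2\bar\Phi(z)\le C\epsilon.$$

**Proposition 4** There is an absolute constant $C$ such that, for variance balanced designs and all sufficiently small $z$, we have $\alpha_s(z)=1$ and

$$\frac{z^4}{C\ln(1/z)}\le1-\alpha_p(z)\le16z^4.$$

**Remark 2** The coupling in (4) depends on $z$, and is not claimed to be jointly stationary in the index $j$. We do not determine the exact value of $\alpha_p(z)$ when it is smaller than $\alpha_s(z)$. //

The proofs rest on two lemmas. The first removes the populations from the problem.

**Definition** An *OU process* is a continuous centered Gaussian process on the real line with covariance $e^{-|t-t'|}$. An *OU pair* $(U,V)$ consists of two OU processes on one probability space, not necessarily jointly Gaussian. A jointly stationary OU pair is a *joining*. We write $Z_t=a_1U_t+a_2V_t$ and $t_n=\frac12\ln n$.

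**Lemma 1** (a) Every OU pair can be realized together with some coupling, and every coupling together with some OU pair, so that $W_n-Z_{t_n}\to0$ in probability.

(b) A distribution is the limit distribution of $W_n$ under some coupling if and only if it is the distribution of $Z_0$ under some joining. Further,

$$\sup_{\text{joinings}}P(|Z_0|>z)\le\alpha_p(z)\le\max_{\text{joinings}}P(|Z_0|\ge z). \tag{5}$$

For the second lemma, let $\mathbb B_\ell$ be the distribution of a positive excursion of length $\ell$ of Brownian motion with variance 2 per unit time. This is also the distribution of the norm of the corresponding three dimensional Brownian bridge [Revuz and Yor (1999, Section XII.4)]. Define finite measures

$$\nu^\pm_{\ell,c}(de)=\exp\Big(-\frac14\int_0^\ell\big(e(t)^2\pm2c\,e(t)\big)\,dt\Big)\,\mathbb B_\ell(de). \tag{6}$$

These are the relative weights of the upward and downward excursions of an OU process from the level $c$; see Appendix A.2.

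**Lemma 2** There is a Borel map $\Psi$ from excursions to excursions of the same length, defined $\mathbb B_\ell$-almost everywhere for every $\ell>0$, such that

$$0<\Psi e<\min(e,2)\quad\text{on }(0,\ell), \tag{7}$$

and

$$\nu^+_{\ell,c}\circ\Psi^{-1}\le\nu^-_{\ell,c}\qquad\text{for all }\ell>0,\ c\ge1. \tag{8}$$

**Remark 3** The threshold comes from the Hermite polynomial $x^2-1$. With $c=z/\sqrt2$, an extremal joining must keep $V$ in $[-c,c]$ for as long as $U$ stays above $c$. Now $x^2-1$ is an eigenfunction of the OU generator that has constant sign on each of $(-1,1)$ and $(1,\infty)$ and vanishes at their finite endpoints. Long stays in these two intervals therefore have the same exponential cost. Both directions of Proposition 2 use this polynomial. //

We prove the lemmas first.

<u>Proof of Lemma 1</u> (a) The formulas

$$B_1(s)=\sqrt s\,U_{\frac12\ln s},\qquad B_2(s)=-\sqrt s\,V_{\frac12\ln(\kappa s)}$$

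put OU pairs in one to one correspondence with pairs of standard Brownian motions. For each $i$, Skorokhod embedding and the law of large numbers for the embedding times give a joint distribution of $B_i$ and $\{X_{i,j}:j\geq 1\}$ under which

$$k^{-1/2}\Big(\sum_{j\le k}\frac{X_{i,j}-\mu_i}{\sigma_i}-B_i(k)\Big)\to0\quad\text{in probability.} \tag{9}$$

Given an OU pair, draw each sample sequence from its conditional distribution given $B_i$. Given a coupling, draw each $B_i$ from its conditional distribution given the $i$th sample sequence. Either way, (9) holds for both $i$. Since the sample variances are consistent,

$$W_n-a_1U_{t_n}-a_2V_{\frac12\ln(\kappa m(n))}\to0\quad\text{in probability.}$$

The assertion follows because $\frac12\ln(\kappa m(n))-t_n\to0$.

(b) Applied to a joining, part (a) gives a coupling under which $W_n$ converges in distribution to $Z_0$. The Portmanteau theorem then gives the first inequality in (5).

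Conversely, take a coupling and the OU pair supplied by (a). The distributions of OU pairs form a weakly compact set, since their marginals are fixed. Average the distribution of $(U_{t+\cdot},V_{t+\cdot})$ over $t\in[0,T]$, and let $\pi$ be a limit point as $T\to\infty$. Then $\pi$ is the distribution of a joining. Since $E|Z_t-Z_{t'}|\le2|t-t'|^{1/2}$ and $t_{n+1}-t_n\to0$, every bounded Lipschitz $g$ satisfies

$$\liminf_nEg(W_n)=\liminf_{t\to\infty}Eg(Z_t)\le E_\pi g(Z_0).$$

Using $g$ and $-g$ identifies the limit distribution of $W_n$ when there is one. Letting $g$ decrease to the indicator of $\{|x|\ge z\}$ gives the second inequality in (5). The maximum is attained because the joinings form a compact set and the probability of a closed set is upper semicontinuous. □

<u>Proof of Lemma 2</u> We compare two Doob transforms of a Bessel process, driven by the same noise. Put

$$r_\pm(x)=\Big(1\pm\frac x2\Big)\exp\Big(\mp\frac x2-\frac{x^2}4\Big),\qquad q_\pm(x)=\frac{x^2\pm2x-9}{4}.$$

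Up to a constant factor, $xr_\pm(x)$ is $(u^2-1)e^{-u^2/4}$ evaluated at $u=1\pm x$. Differentiation gives

$$r_\pm''+\frac2x\,r_\pm'=q_\pm r_\pm,\qquad r_\pm(0)=1,\qquad r_\pm'(0)=0. \tag{10}$$

Fix $\ell$. Let $w$ be a three dimensional Brownian motion from the origin, with variance 2 per unit time in each coordinate. Let $R$ be the distribution of $\rho=|w|$ on $C[0,\ell]$, and $\{\mathcal F_s\}$ the coordinate filtration. By (10) and Itô's formula,

$$N_t^+=r_+(\rho_t)\,e^{-\int_0^tq_+(\rho)},\qquad N_t^-=r_-(\rho_t)\,e^{-\int_0^tq_-(\rho)}\,\mathbf 1\Big\{\max_{[0,t]}\rho<2\Big\}$$

are nonnegative local martingales starting at 1. In the second, the indicator amounts to stopping at level 2, since $r_-(2)=0$. Both are bounded on $[0,\ell]$, since $r_\pm$ is bounded and $q_\pm\ge-5/2$. By Girsanov's theorem, under the probability measures $P^\pm=N^\pm_\ell\cdot R$,

$$d\rho_t=\sqrt2\,d\beta_t+b_\pm(\rho_t)\,dt,\qquad b_\pm(x)=\frac2x\pm\frac2{2\pm x}\mp1-x, \tag{11}$$

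where $\beta$ is a standard Brownian motion. Under both measures $\rho$ is positive after time 0, and under $P^-$ it stays below 2. The function $b_+$ decreases on $(0,\infty)$, the function $b_-$ decreases on $(0,2)$, and

$$b_+(x)-b_-(x)=\frac{2x^2}{4-x^2}>0,\qquad0<x<2. \tag{12}$$

*Construction of $\Psi$.* Let $e$ be continuous on $[0,s]$, zero at 0, and positive on $(0,s]$. Call a continuous $f$ a *partner* of $e$ on $[0,s]$ if $f(0)=0$ and, on $(0,s]$, we have $0<f<2$ and $e-f$ is differentiable with

$$(e-f)'=b_+(e)-b_-(f).$$

If $f$ and $g$ are both partners, then $(f-g)'=b_-(f)-b_-(g)$. Thus $(f-g)^2$ is nonincreasing, and $f=g$. At any positive time where $e\le f$, we have $(e-f)'\ge b_+(f)-b_-(f)>0$ by (12). Since $e(0)=f(0)$, this forces $f<e$ throughout $(0,s]$.

Realize $X\sim P^+$ and $Y\sim P^-$ with the same $\beta$ in (11), by drawing each from its conditional distribution given $\beta$. Then $Y$ is the partner of $X$ on $[0,\ell]$. Hence $P^+$-almost every path has a partner, and so does $R$-almost every path, because $N_\ell^+>0$.

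For $s<\ell$, the measure $\mathbb B_\ell$ is absolutely continuous with respect to $R$ on $\mathcal F_s$. So $\mathbb B_\ell$-almost every $e$ has a partner on every such $[0,s]$. These partners are consistent by uniqueness. Being smaller than $e$, they extend continuously by 0 at $\ell$. This defines $\Psi e$, and (7) holds.

The partner relation, on $[0,s]$ or between excursions of any common length, is Borel and single valued. By the Lusin–Souslin theorem [Kechris (1995, Theorem 15.1)], it is the graph of a Borel map with Borel domain. The restriction of $\Psi e$ to $[0,s]$ depends only on that of $e$, and we write $\Psi$ for the restricted map too.

*Proof of (8).* Let $s<\ell$, $A\in\mathcal F_s$, and $0<\delta\le1$. Since $Y=\Psi X\le X$,

$$P^+(\Psi\rho\in A,\ \rho_\ell\le\delta)\le P^-(\rho\in A,\ \rho_\ell\le\delta).$$

Divide by $R(\rho_\ell\le\delta)$ and drop the indicator in $N_\ell^-$. With $R^\delta=R(\,\cdot\mid\rho_\ell\le\delta)$, we obtain

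$$\int\mathbf 1_A(\Psi\rho)\,r_+(\rho_\ell)\,e^{-\int_0^\ell q_+(\rho)}\,dR^\delta\le\int\mathbf 1_A(\rho)\,r_-(\rho_\ell)\,e^{-\int_0^\ell q_-(\rho)}\,dR^\delta. \tag{13}$$

Writing $w_t$ as a bridge plus $(t/\ell)w_\ell$ shows that $R^\delta\to\mathbb B_\ell$ weakly as $\delta\to0$. Apart from the indicators, the factors in (13) are bounded continuous functions of the path. On $\mathcal F_s$, the density of $R^\delta$ with respect to $R$ is

$$\frac{P(|w_\ell|\le\delta\mid w_s)}{P(|w_\ell|\le\delta)}\le\Big(\frac{\ell}{\ell-s}\Big)^{3/2}e^{1/(4\ell)},$$

and the density of $\mathbb B_\ell$ obeys the same bound. We may therefore approximate the two indicators in $L^1(R)$ by bounded continuous $\mathcal F_s$-measurable functions, with errors uniform in $\delta$, and pass to the limit in (13). Cancelling $e^{9\ell/4}$ gives

$$\nu^+_{\ell,1}(\Psi^{-1}A)\le\nu^-_{\ell,1}(A).$$

The monotone class theorem extends this from the algebra $\bigcup_{s<\ell}\mathcal F_s$ to all Borel sets. Finally, (6) shows that $\nu^+_{\ell,c}\le\nu^+_{\ell,1}$ and $\nu^-_{\ell,1}\le\nu^-_{\ell,c}$ for $c\ge1$. □

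<u>Proof of Proposition 1</u> Let $a_1s_1+a_2s_2=z$ and $\delta>0$. Since $a_1+a_2\ge1$, the event $|Z_t|>z-\delta$ implies one of the four events $\pm U_t>s_1-\delta$, $\pm V_t>s_2-\delta$. Lemma 1(a), followed by $\delta\to0$, gives $\alpha_s(z)\le2M(z)$.

For the reverse inequality we use the rearrangement of Makarov and Rüschendorf in both tails. Take $0<p\le1/2$ with $p<M(z)$, and let $\omega$ be uniform on $(0,1)$. Put $\omega'=p-\omega$ if $\omega<p$, put $\omega'=2-p-\omega$ if $\omega>1-p$, and put $\omega'=\omega$ otherwise. Then $\xi=\bar\Phi^{-1}(\omega)$ and $\eta=\bar\Phi^{-1}(\omega')$ are standard Normal. When $\omega<p$, we have $\bar\Phi(\xi)+\bar\Phi(\eta)<M(z)$, which by (3) and monotonicity forces $a_1\xi+a_2\eta>z$. The other tail is symmetric, so

$$P(|a_1\xi+a_2\eta|>z)\ge2p. \tag{14}$$

For an OU process $U$, the innovations

$$\big(U_{t_{k!}}-k^{-1/2}U_{t_{(k-1)!}}\big)\big/\sqrt{1-1/k},\qquad k\ge2,$$

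are iid standard Normal. Take iid copies of $(\xi,\eta)$ as the innovations of $U$ and $V$, and draw each process from its conditional distribution given its innovations. Then $Z_{t_{k!}}$ converges in distribution to $a_1\xi+a_2\eta$. By Lemma 1(a) and (14), $\alpha_s(z)\ge2p$. □

<u>Proof of Proposition 2</u> *Attainment.* Suppose $a_1=a_2$ and $c=z/\sqrt2\ge1$. Let $Q_\ell$ be the probability measure on signed excursions of length $\ell$ that is proportional to $\nu^+_{\ell,c}$ plus the image of $\nu^-_{\ell,c}$ under $e\mapsto-e$.

We couple $Q_\ell$ with itself. Send its restriction to positive excursions through each of the maps

$$e\mapsto(e,-\Psi e),\qquad e\mapsto(-\Psi e,e),$$

and add the two resulting measures. The marginals of the sum are equal. They agree with $Q_\ell$ on positive excursions and, by (8), are at most $Q_\ell$ on negative ones. Place the missing mass on the diagonal. Disintegrating this coupling, measurably in $\ell$, gives Markov kernels $K_\ell$ that preserve $Q_\ell$.

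Take an OU process $U$ and apply these kernels independently to the excursions of $U-c$ from 0. By Lemma A.2, the result $U'$ is an OU process. Let $A_+$ be the union of the open excursion intervals that were changed. Off $A_+$ we have $U=U'\le c$. On $A_+$, by (7),

$$\text{exactly one of }U,U'\text{ exceeds }c,\qquad U+U'>2c,\qquad U'>c-2\ge-c.$$

In particular, $P(0\in A_+)=P(U_0>c)+P(U_0'>c)=2\bar\Phi(c)$.

Now apply the same operation to $-U'$, with fresh randomness, and call the result $-V$. Both operations commute with time shifts, so $(U,V)$ is a joining. Let $A_-$ be the union of the intervals changed at the second stage. Then $P(0\in A_-)=2\bar\Phi(c)$, and $V=U'$ off $A_-$. On $A_-$ we have $U'+V<-2c$ and $U'<c$.

The sets $A_+$ and $A_-$ are disjoint. Indeed, on the closure of an interval of $A_+$, the process $U'$ exceeds $-c$ and equals $c$ at both ends. On the closure of an interval of $A_-$, it is below $c$ and equals $-c$ at both ends. So neither closure contains an endpoint of the other.

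It follows that $U+V=U+U'>2c$ on $A_+$, and $U+V=U'+V<-2c$ on $A_-$. Since $Z=(U+V)/\sqrt2$,

$$P(|Z_0|>z)\ge4\bar\Phi(c).$$

By Lemma 1(b), $W_n$ converges in distribution to $Z_0$ under some coupling. The Portmanteau theorem and (2) give (4).

*Strict inequality in all other cases.* Suppose $\alpha_p(z)=\alpha_s(z)$. By (5) and Proposition 1, some joining satisfies

$$P(|Z_0|\ge z)\ge\min(1,2M(z)). \tag{15}$$

We must deduce that $a_1=a_2$ and $z\ge\sqrt2$. Since $E(\int_0^TU_t\,dt)^2\le2T$, every joining satisfies

$$E\Big(\int_0^TZ_t\,dt\Big)^2\le4T. \tag{16}$$

If $M(z)\ge1/2$, then (15), stationarity, and continuity give $|Z_t|\ge z$ for all $t$. Thus $Z$ has constant sign and $|\int_0^TZ_t\,dt|\ge zT$, which contradicts (16) for large $T$.

Hence $M(z)<1/2$. The infimum in (3) is then attained at a point with $s_1,s_2>0$, where the first order condition is

$$\varphi(s_1)/a_1=\varphi(s_2)/a_2. \tag{17}$$

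The event $\{|Z_0|\ge z\}$ lies in the union of $\{|U_0|\ge s_1\}$ and $\{|V_0|\ge s_2\}$, whose probabilities sum to $2M(z)$. By (15), up to null sets, these two events are disjoint and their union is $\{|Z_0|\ge z\}$. A stationary continuous process almost surely never visits an open set of probability zero. Consequently, almost surely, for all $t$,

$$|U_t|>s_1\ \Longrightarrow\ |V_t|\le s_2\ \text{ and }\ |Z_t|\ge z, \tag{18}$$

and the same holds with $(U,s_1)$ and $(V,s_2)$ interchanged.

If $U_t>s_1$, then (18) gives $Z_t>a_1s_1-a_2s_2>-z$, and hence $Z_t\ge z$. Thus

$$0\le a_2(s_2-V_t)\le a_1(U_t-s_1).$$

Let $\tau_1$ be the first nonnegative time at which $U=s_1$, and $\tau_2$ the first at which $V=s_2$. By the strong Markov property of $U$ in its own filtration, there are times decreasing to $\tau_1$ at which $U>s_1$. The last display gives $V_{\tau_1}=s_2$, so $\tau_2\le\tau_1$. By symmetry, $\tau_1=\tau_2$. Lemma A.1(c) now gives $s_1=s_2$, and (17) gives $a_1=a_2$. Therefore $s_1=s_2=c=z/\sqrt2$.

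It remains to exclude $c<1$. In that case let

$$\tau_+=\inf\{t\ge0:U_t\le1\},\qquad\tau_0=\inf\{t\ge0:|V_t|>c\}.$$

By (18), $\tau_+\le\tau_0$. Optional stopping of the martingale $e^{2t}(1-V_t^2)$, in the filtration of $V$, gives

$$(1-c^2)\,E\big[e^{2\min(\tau_0,T)};\,|V_0|\le c\big]\le1.$$

Since $\tau_0=0$ when $|V_0|>c$, it follows that $Ee^{2\tau_0}<\infty$.

On the other hand, let $H(x)=(x^2-1)\mathbf 1\{x>1\}$ and $u(x)=P(\tau_+>T\mid U_T=x)$. Optional stopping of $e^{2t}(U_t^2-1)$ on $\{U_0>1\}$, in the filtration of $U$, gives

$$E[H(U_T)u(U_T)]=e^{-2T}EH(U_0).$$

By the Markov property at $T$, reversibility, and the Cauchy–Schwarz inequality,

$$P(\tau_+>2T)=E[u(U_T)^2]\ge e^{-4T}\,\frac{(EH(U_0))^2}{E[H(U_0)^2]}.$$

Thus $Ee^{2\tau_+}=\infty$, which contradicts $\tau_+\le\tau_0$. □

<u>Proof of Proposition 3</u> By the symmetry of (3) and (5), we may take $\epsilon=a_2$. Then

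$$M(z)=\inf_s\big\{\bar\Phi((z-\epsilon s)/a_1)+\bar\Phi(s)\big\}.$$

Let $s_*=\sqrt{2\ln(1/\epsilon)}$. The first summand increases in $s$. At $s=\theta s_*$, with $\theta\in[0,1]$ fixed, it equals

$$\bar\Phi(z)+(\theta\varphi(z)+o(1))\,\epsilon s_*. \tag{19}$$

Since $\bar\Phi(s_*)\le\epsilon$, the expression (19) with $\theta=1$ is an upper bound for $M(z)$.

For each fixed $\theta\in(0,1)$, (19) is a lower bound. For $s\ge\theta s_*$, this follows by monotonicity. For $0\le s\le\theta s_*$, the first summand is at least $\bar\Phi(z)-o(\epsilon s_*)$, and the second is at least $\epsilon^{\theta^2+o(1)}$, which is of larger order than $\epsilon s_*$. For $s<0$, the second summand exceeds $1/2>\bar\Phi(z)$. Letting $\theta\to1$ and using Proposition 1 proves the first assertion.

The joining $V=U$ gives $\alpha_p(z)\ge2\bar\Phi(z/(a_1+a_2))$. This is the stated lower bound, since $a_1+a_2=1+\epsilon+O(\epsilon^2)$.

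For the upper bound, take any joining and let $G=\max_{[0,1]}|U|+\max_{[0,1]}|V|$. Since $1-a_1\le\epsilon$, we have $|Z-U|\le\epsilon G$ on $[0,1]$. So $|Z_t|\ge z>|U_t|$ requires $z-\epsilon G\le|U_t|<z$. Such times in $[0,1]$ have Lebesgue measure at most $2\epsilon GL$, where $L$ is the maximum of the occupation density of $U$ on $[0,1]$. By stationarity,

$$P(|Z_0|\ge z)\le2\bar\Phi(z)+2\epsilon\,\|G\|_2\,\|L\|_2.$$

By Lemma A.1(b), both norms are bounded by absolute constants. Now apply (5). □

<u>Proof of Proposition 4</u> Proposition 1 gives $\alpha_s(z)=1$ for small $z$.

For the lower bound, take any joining and let $T=64/z^2$. By (16) and Chebyshev's inequality, the probability that $|Z|>z/2$ throughout $[0,T]$ is at most $1/4$. Let $h=z^2/(80C_0\ln(1/z))$, with $C_0$ as in Lemma A.1(b). The probability that $U$ or $V$ oscillates by more than $z/4$ on one of the intervals $[jh,(j+2)h]$, $0\le j\le T/h$, is at most $2C_0(T/h+1)z^5$. This is below $1/4$ for small $z$.

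Outside these two events, $|Z|<z$ on some subinterval of $[0,T+h]$ of length $h$. By stationarity, $(T+h)P(|Z_0|<z)\ge h/2$, and (5) gives the lower bound.

For the upper bound, let $z\le1/2$, $\delta=\sqrt2\,z$, and now $T=\delta^{-2}$. Let $g$ be the trapezoidal function supported on $[0,T]$ with height $\delta$ and two linear ramps of length $2\delta^2$. Its norm in the Cameron–Martin space of the OU process satisfies

$$\|g\|^2=\frac12\int(g'^2+g^2)\le1.$$

The functions $g_k=g(\cdot-kT)/\|g\|$, for integer $k$, are orthonormal. We can therefore write $U=\sum_k\xi_kg_k+U^\perp$, where the $\xi_k$ are iid standard Normal and independent of the centered Gaussian process $U^\perp$.

Since $M(1/\sqrt2)=2\bar\Phi(1/2)>1/2$, (14) with $p=1/2$ gives standard Normal $\xi,\eta$ with $|\xi+\eta|>1$ almost surely. Take the $(\xi_k,\eta_k)$ to be iid copies of this pair, independent of $U^\perp$, and put $V=\sum_k\eta_kg_k-U^\perp$. This OU pair is invariant in distribution under a shift by $T$, and $|Z|>z$ off the ramps. The ramps occupy a fraction $4\delta^4=16z^4$ of the time. An independent shift, uniform on $[0,T]$, produces a joining, and (5) completes the proof. □

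*A.1. Facts about the OU process.* An OU process is a recurrent reversible diffusion satisfying $dU_t=-U_t\,dt+\sqrt2\,d\beta_t$. Its generator is $f\mapsto(\varphi f')'/\varphi$.

**Lemma A.1** (a) On a bounded interval $[t_0,t_1]$, let $B$ be a Brownian motion with variance 2 per unit time whose initial value is centered Normal with variance 2. With respect to the distribution of $B$, the distribution of $U$ has density proportional to

$$\exp\Big(-\frac14B_{t_1}^2-\frac14\int_{t_0}^{t_1}B_t^2\,dt\Big). \tag{20}$$

(b) The maximum of $|U|$ on $[0,1]$ and the maximum of the occupation density of $U$ on $[0,1]$ are square integrable. There is an absolute constant $C_0$ such that the oscillation of $U$ on an interval of length $2h\le1$ exceeds $x>0$ with probability at most $C_0\exp(-x^2/(C_0h))$.

(c) The mean of $\inf\{t\ge0:U_t=s\}$ is finite and strictly increasing in $s\ge0$.

<u>Proof of Lemma A.1</u> Part (a) follows from Girsanov's theorem and Itô's formula for $B^2$.

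Since (20) is bounded, (b) follows from the corresponding facts for Brownian motion. These are the reflection principle and the square integrability of the maximal local time at a fixed time [Barlow and Yor (1981)].

For (c), the scale and speed formula gives the mean hitting time of $s$ from $x$ as $\int_x^s\Phi/\varphi$ if $x<s$, and as $\int_s^x\bar\Phi/\varphi$ if $x>s$. Integrating against $\varphi(x)\,dx$ gives the finite quantity

$$\int_{-\infty}^s\frac{\Phi^2}{\varphi}+\int_s^\infty\frac{\bar\Phi^2}{\varphi}.$$

Its derivative is $(2\Phi(s)-1)/\varphi(s)$, which is positive for $s>0$. □

*A.2. Resampling excursions.* Let $c$ and $Q_\ell$ be as in the attainment part of the proof of Proposition 2.

**Lemma A.2** Let $K_\ell$ be Markov kernels, measurable in $\ell$, that preserve $Q_\ell$. Given an OU process $U$, replace each excursion of $U-c$ from 0, independently, using the kernel for its length. The resulting process $U'$ is an OU process, and $(U,U')$ is a joining.

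<u>Proof of Lemma A.2</u> Work first on $[-T,T]$. Condition on the set of times at which the path equals $c$, and on the path before the first and after the last of these times. For Brownian motion, the complete excursions are then independent, and one of length $\ell$ has distribution $\mathbb B_\ell$ with an independent fair sign [Itô and McKean (1965, Section 2.9)].

The density (20) factors over these excursions. The factor belonging to $c\pm e$ is $\exp(-\frac14\int_0^\ell(c\pm e)^2)$, which is $\exp(-c^2\ell/4)$ times the weight in (6). So for $U$ the complete excursions are conditionally independent with distributions $Q_\ell$.

Resampling only these excursions preserves the distribution on $[-T,T]$ and leaves the values at $\pm T$ unchanged. By the Markov property, it preserves the distribution on the whole line. All excursions are finite, so on each compact interval the partially resampled path equals $U'$ for all large $T$. Hence $U'$ is an OU process. The full resampling commutes with time shifts, which gives joint stationarity. □

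**References**

Barlow, M. T. and Yor, M. (1981). (Semi-)martingale inequalities and local times. *Z. Wahrsch. Verw. Gebiete* **55**, 237–254.

Cohen-Alloro, O. and Peled, R. (2020). Rarity of extremal edges in random surfaces and other theoretical applications of cluster algorithms. *Ann. Appl. Probab.* **30**, 2439–2464.

Deschatre, T. (2016). On the control of the difference between two Brownian motions: a dynamic copula approach. arXiv:1601.04546.

Doob, J. L. (1942). The Brownian movement and stochastic equations. *Ann. of Math.* **43**, 351–369.

Gray, R. M., Neuhoff, D. L., and Shields, P. C. (1975). A generalization of Ornstein's $\bar d$ distance with applications to information theory. *Ann. Probab.* **3**, 315–328.

Itô, K. and McKean, H. P. (1965). *Diffusion Processes and Their Sample Paths.* Springer.

Kechris, A. S. (1995). *Classical Descriptive Set Theory.* Springer.

Majumdar, R. and Majumdar, S. (2017a). On asymptotic standard normality of the two sample pivot. arXiv:1710.08051.

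Majumdar, R. and Majumdar, S. (2017b). Necessary and sufficient condition for asymptotic normality of standardized sample means. arXiv:1710.07275.

Makarov, G. D. (1981). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory Probab. Appl.* **26**, 803–806.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

Rüschendorf, L. (1982). Random variables with maximum sums. *Adv. Appl. Probab.* **14**, 623–632.

Rüschendorf, L. and Sei, T. (2012). On optimal stationary couplings between stationary processes. *Electron. J. Probab.* **17**. arXiv:1108.4086.
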